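# An Elementary Proof of the KKT Conditions for Constrained Problems with Nonconvex $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao, Wang and Liu established Karush–Kuhn–Tucker (KKT) conditions for nonlinear programs in which an $\ell_p$ norm, $0<p<1$, is either penalized or constrained. Their proof relies on the calculus of general subgradients and normals. We give a self-contained proof that needs only compactness and derivatives in one variable. A quadratic penalty is minimized over all the variables and then differentiated only along the nonzero coordinates of the solution. This one argument covers both problems, both kinds of constraint qualification, and the normal cone to the intersection of the $\ell_p$ ball with a convex set. It also gives sequential optimality conditions at local minimizers and at cluster points of the reweighted $\ell_1$ method.

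## 1 Introduction

The function $\phi(x)=\|x\|_p^p=\sum_{i=1}^n|x_i|^p$, with $0<p<1$, is a common device for obtaining solutions with few nonzero entries. It often has to be combined with constraints, as in two models discussed in [1].

*Example 1.* A sparse portfolio without short positions is found by minimizing a quadratic risk function plus $\lambda\phi(x)$ over the unit simplex.

*Example 2.* A sparse code for a signal $b$ in a dictionary $A$ is found by minimizing $\|Ax-b\|_2^2$ subject to $\phi(x)\le\theta$.

These are instances of

$$\min\ F(x):=f_0(x)+\lambda\phi(x)\quad\text{s.t. } x\in\Gamma \tag{$\mathscr P_1$}$$

and

$$\min\ f_0(x)\quad\text{s.t. } x\in\Theta\cap\Gamma, \tag{$\mathscr P_2$}$$

where $\lambda,\theta>0$, all $f_j:\mathbb R^n\to\mathbb R$ are continuously differentiable, and

$$\Theta=\{x\mid\phi(x)\le\theta\},\qquad \Gamma=\{x\mid f_j(x)\le0,\ j\in\mathcal I;\ \ f_j(x)=0,\ j\in\mathcal E\}.$$

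The smooth multiplier rule does not apply directly, because $\phi$ is not even Lipschitz near a point with a zero entry. The main result of Wang, Gao, Wang and Liu [1, Theorems 2.4 and 2.6] is that, under suitable qualifications, local minimizers of both problems satisfy the KKT equations in their nonzero coordinates. Our purpose is to prove this result more simply.

### 1.1 Literature review

For problems of type $(\mathscr P_1)$, Chen, Guo, Lu and Ye [2] and Guo and Ye [3] obtained KKT conditions under weak qualifications involving horizon subgradients. Kruger and Mehlitz [4] treated general non-Lipschitz objectives through Ekeland's principle and a fuzzy sum rule. For $(\mathscr P_2)$, projection onto $\Theta$ was studied in [5].

The proof in [1] first shows that $\phi$ and $\Theta$ are regular, and then applies general calculus rules. It draws on six results of Rockafellar and Wets [6]: Theorems 6.14, 6.42 and 8.15, Corollary 8.11, and Propositions 10.3 and 10.5.

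The shortest alternative we know is to freeze the zero coordinates, as in [7], and quote the smooth multiplier rule. This gives the KKT equations for functional constraints. For an abstract convex set $\Gamma$, it gives a normal to a slice of $\Gamma$, and a further argument must lift this to a normal to $\Gamma$. General normals to $\Theta\cap\Gamma$ need another argument, since they can be limits of normals at points outside the slice.

Our method comes from McShane's penalty proof of the smooth multiplier rule [8]. Penalty proofs for constraints given by sets appear in [9], [10] and the proof of [6, Theorem 6.14]. Their use for sequential optimality conditions appears in [11]. The penalty and the normalization of multipliers used below belong to this earlier work.

### 1.2 Contributions

The simplification rests on one observation. Minimizing a penalty requires only continuity, and the $i$th KKT equation requires only the $i$th partial derivative. The penalty argument can therefore be run on the non-Lipschitz problem as it stands.

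This proves every assertion of [1, Theorems 2.4 and 2.6]; they are Theorems 2.4 and 2.5 below. We use no sum, chain or intersection rule for generalized derivatives, no regularity criterion, and no reduction to a slice. Nor do we quote a multiplier rule, a separation theorem or the implicit function theorem. For the KKT equations with functional constraints alone, the saving over freezing coordinates and then following [8] is small. The main gain is that the other assertions come from the same short argument.

Sections 3 and 4 apply that argument to sequential conditions and to the reweighted $\ell_1$ method. They also show that two secondary statements of [1] need amendment. Section 2 is independent of them.

### 1.3 Notation and preliminary

The norm $\|\cdot\|$ is Euclidean. We write $\nabla_i$ for the $i$th partial derivative of a scalar or vector function, $\nabla_S g=(\nabla_i g)_{i\in S}$, and $w_S=(w_i)_{i\in S}$. For a given point $\bar x$, let $\bar{\mathcal N}=\{i\mid\bar x_i\ne0\}$ and $\bar{\mathcal A}=\{j\in\mathcal I\mid f_j(\bar x)=0\}$. For $i\in\bar{\mathcal N}$, the derivative

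$$\nabla_i\phi(x)=p\,\mathrm{sign}(x_i)|x_i|^{p-1}$$

exists and is continuous on a full neighborhood of $\bar x$ in $\mathbb R^n$.

**Definition 1.1** ([6]). Let $\bar x\in C$. The regular normal cone $\widehat N_C(\bar x)$ consists of the $v$ with $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in C$. The general normal cone $N_C(\bar x)$ consists of the limits of vectors $v^\nu\in\widehat N_C(x^\nu)$ with $x^\nu\to\bar x$ in $C$.

By definition, $\widehat N_C(\bar x)$ is a closed convex cone, lies in $N_C(\bar x)$, and can only grow when $C$ shrinks. For convex $C$, testing along segments and taking limits shows that both cones equal $\{v\mid\langle v,x-\bar x\rangle\le0\text{ for all }x\in C\}$.

**Definition 1.2** ([6]). The set $\widehat\partial\phi(\bar x)$ of regular subgradients consists of the $v$ with $\phi(x)\ge\phi(\bar x)+\langle v,x-\bar x\rangle-o(\|x-\bar x\|)$. For $x^\nu\to\bar x$ and $v^\nu\in\widehat\partial\phi(x^\nu)$, the limits of $v^\nu$ form $\partial\phi(\bar x)$. The limits of $t^\nu v^\nu$ with $t^\nu\searrow0$ form $\partial^\infty\phi(\bar x)$.

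## 2 First-order necessary optimality conditions

We first prove a multiplier rule for a selected set of coordinates, and then apply it to each problem.

### 2.1 Basic properties

Let $G:\mathbb R^n\to\mathbb R^m$ be continuous, let $D\subset\mathbb R^m$ be closed, and put $\Omega=\{x\mid G(x)\in D\}$.

**Lemma 2.1.** *Let $g:\mathbb R^n\to\mathbb R$ be continuous, and let $a\in\Omega$ satisfy $g(x)\ge g(a)-o(\|x-a\|)$ for $x\in\Omega$. For each $\eta>0$ there are a point $x$ with $\|x-a\|<\eta$, a point $z\in D$ nearest to $G(x)$, and $y\in\widehat N_D(z)$ such that*

$$|\nabla_i g(x)+\langle y,\nabla_iG(x)\rangle|\le\eta \tag{2.1}$$

*for every $i$ for which $\nabla_i g(x)$ and $\nabla_iG(x)$ exist.*

*Proof.* Put $h=g-g(a)+\eta\|\cdot-a\|$. Choose a closed ball centered at $a$, of radius less than $\eta$, whose boundary $\Sigma$ satisfies $h>0$ on $\Sigma\cap\Omega$. The compact set $\Sigma\cap\{h\le0\}$ misses $\Omega$, so $\operatorname{dist}(G(\cdot),D)$ is bounded away from zero on it. Hence, for large $\rho>0$,

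$$P=h+\tfrac\rho2\operatorname{dist}(G(\cdot),D)^2$$

is positive on $\Sigma$. Since $P(a)=0$, the minimum of $P$ over the ball is attained at an interior point $x$.

Let $z\in D$ be nearest to $G(x)$, and put $y=\rho(G(x)-z)$. For $z'\in D$, expanding $\|G(x)-z\|^2\le\|G(x)-z'\|^2$ gives $\langle y,z'-z\rangle\le\frac\rho2\|z'-z\|^2$. Thus $y\in\widehat N_D(z)$.

The function $h+\frac\rho2\|G(\cdot)-z\|^2$ is at least $P$ and equals $P$ at $x$, so it too has a local minimum at $x$. Therefore $\psi=g+\frac\rho2\|G(\cdot)-z\|^2$ satisfies

$$\psi(x+te_i)-\psi(x)\ge-\eta|t|$$

for small $t$ of either sign, where $e_i$ is the $i$th unit vector. This gives $|\nabla_i\psi(x)|\le\eta$, which is (2.1). ∎

Now fix $\bar x\in\Omega$ and an index set $S$ such that $\nabla_iG$, $i\in S$, exist and are continuous near $\bar x$. Call a vector $(w_i)_{i\in S}$ *attainable* if there are $x^\nu\to\bar x$, $z^\nu\to G(\bar x)$ in $D$, and $y^\nu\in\widehat N_D(z^\nu)$ with

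$$\langle y^\nu,\nabla_iG(x^\nu)\rangle\to w_i,\qquad i\in S. \tag{2.2}$$

Each constraint qualification will enter through the condition

$$y\in N_D(G(\bar x)),\quad \langle y,\nabla_iG(\bar x)\rangle=0\ \text{ for all } i\in S\quad\Longrightarrow\quad y=0. \tag{Q}$$

**Theorem 2.2.**

*(a) Let $\bar x$ be a local minimizer on $\Omega$ of a continuous $g:\mathbb R^n\to\mathbb R$ for which $\nabla_Sg$ exists and is continuous near $\bar x$. Then $-\nabla_Sg(\bar x)$ is attainable.*

*(b) If $w\in N_\Omega(\bar x)$, then $w_S$ is attainable.*

*(c) Under (Q), every attainable vector has the form $(\langle y,\nabla_iG(\bar x)\rangle)_{i\in S}$ with $y\in N_D(G(\bar x))$.*

*Proof.* For (a), apply Lemma 2.1 to $g$ at $\bar x$ with $\eta=1/\nu$. For (b), take $a^\nu\to\bar x$ in $\Omega$ and $w^\nu\to w$ with $w^\nu\in\widehat N_\Omega(a^\nu)$, and apply the lemma to $-\langle w^\nu,\cdot\rangle$ at $a^\nu$ with $\eta=1/\nu$. In both cases $x^\nu\to\bar x$, and (2.1) gives (2.2). Also $z^\nu\to G(\bar x)$, because

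$$\|z^\nu-G(x^\nu)\|\le\|G(\bar x)-G(x^\nu)\|\to0. \tag{2.3}$$

For (c), suppose that $\|y^\nu\|\to\infty$ along a subsequence. Dividing (2.2) by $\|y^\nu\|$ shows that a cluster point of $y^\nu/\|y^\nu\|$ violates (Q). So $\{y^\nu\}$ is bounded, and any of its cluster points serves as $y$. ∎

The statements in [1] mention $\partial^\infty\phi$ and $N_\Theta$. To express these in coordinates, put

$$K_t=\{v\in\mathbb R^n\mid v_i=t\nabla_i\phi(\bar x),\ i\in\bar{\mathcal N}\},\qquad K=\bigcup_{t\ge0}K_t.$$

**Lemma 2.3.** *We have $K_1\subset\widehat\partial\phi(\bar x)$ and $K_0=\partial^\infty\phi(\bar x)$. If $\phi(\bar x)=\theta$, then $K\subset\widehat N_\Theta(\bar x)$.*

*Proof.* Let $u\in K_1$. For $i\notin\bar{\mathcal N}$ we have $|x_i|^p\ge u_ix_i$ when $|x_i|$ is small, since $p<1$. Adding the first-order expansions of the other terms of $\phi$ gives $u\in\widehat\partial\phi(\bar x)$.

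Each $v\in K_0$ is the limit of $(u+\nu v)/\nu$, where $u+\nu v\in K_1$. Thus $K_0\subset\partial^\infty\phi(\bar x)$. Conversely, for $i\in\bar{\mathcal N}$, a regular subgradient at $x$ near $\bar x$ has $i$th entry $\nabla_i\phi(x)$. This stays bounded, so $\partial^\infty\phi(\bar x)\subset K_0$.

If $\phi(\bar x)=\theta$, then $\phi\le\phi(\bar x)$ on $\Theta$, so regular subgradients at $\bar x$ are regular normals to $\Theta$. The closed cone $\widehat N_\Theta(\bar x)$ therefore contains $K_t=tK_1$ for $t>0$, and it contains $K_0$ by the limit above. ∎

### 2.2 Optimality conditions for $(\mathscr P_1)$

The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $\bar x\in\Gamma$ if the vectors $\nabla_{\bar{\mathcal N}}f_j(\bar x)$, $j\in\mathcal E$, are linearly independent and some $d$ satisfies

$$\langle\nabla_{\bar{\mathcal N}}f_j(\bar x),d\rangle=0,\ j\in\mathcal E;\qquad \langle\nabla_{\bar{\mathcal N}}f_j(\bar x),d\rangle<0,\ j\in\bar{\mathcal A}. \tag{2.4}$$

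The definition printed in [1] asks for independence over all of $\mathcal E\cup\bar{\mathcal A}$, so it implies ours.

**Theorem 2.4.** *Let $\bar x\in\Gamma$.*

*(a) If the EMFCQ holds at $\bar x$, then*

$$\partial^\infty\phi(\bar x)\cap(-N_\Gamma(\bar x))=\{0\}. \tag{2.5}$$

*If $\bar x$ is also a local minimizer of $(\mathscr P_1)$, there are multipliers $y_j$, nonnegative for $j\in\bar{\mathcal A}$, with*

$$\nabla_if_0(\bar x)+\lambda\nabla_i\phi(\bar x)+\sum_{j\in\mathcal E\cup\bar{\mathcal A}}y_j\nabla_if_j(\bar x)=0,\qquad i\in\bar{\mathcal N}. \tag{2.6}$$

*(b) Let $\Gamma$ be any closed set, convex or not. If $\bar x$ is a local minimizer of $(\mathscr P_1)$ and (2.5) holds, then some $v\in N_\Gamma(\bar x)$ satisfies*

$$\nabla_if_0(\bar x)+\lambda\nabla_i\phi(\bar x)+v_i=0,\qquad i\in\bar{\mathcal N}. \tag{2.7}$$

*Proof.* (a) Take $S=\bar{\mathcal N}$ and

$$G=(f_j)_{j\in\mathcal I\cup\mathcal E},\qquad D=(-\infty,0]^{\mathcal I}\times\{0\}^{\mathcal E}.$$

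A vector $y$ is normal to $D$ at $z\in D$ exactly when $y_j\ge0$ and $y_jz_j=0$ for all $j\in\mathcal I$. Suppose that $y\in N_D(G(\bar x))$ and $\sum_jy_j\nabla_{\bar{\mathcal N}}f_j(\bar x)=0$. Taking the inner product with $d$ gives $y_j=0$ on $\bar{\mathcal A}$, and independence then gives $y=0$. So (Q) holds, and Theorem 2.2(a),(c) with $g=F$ yields (2.6).

Condition (Q) remains true for the larger set $S=\{1,\dots,n\}$. By Theorem 2.2(b),(c), every $w\in N_\Gamma(\bar x)$ equals $\sum_jy_j\nabla f_j(\bar x)$ for some $y\in N_D(G(\bar x))$. If $w_{\bar{\mathcal N}}=0$, we have just seen that $y=0$, so $w=0$. By Lemma 2.3, this is (2.5).

(b) Take $S=\bar{\mathcal N}$, $G(x)=x$ and $D=\Gamma$. By Lemma 2.3, (Q) is exactly (2.5). Apply Theorem 2.2(a),(c) with $g=F$. ∎

### 2.3 Optimality conditions for $(\mathscr P_2)$

As in [1], we consider points on the boundary of $\Theta$, where $\phi(\bar x)=\theta$. The EMFCQ for $(\mathscr P_2)$ requires in addition that the vector $d$ in (2.4) satisfy $\langle\nabla_{\bar{\mathcal N}}\phi(\bar x),d\rangle<0$.

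**Theorem 2.5.** *Let $\bar x\in\Gamma$ and $\phi(\bar x)=\theta$.*

*(a) If $\bar x$ is a local minimizer of $(\mathscr P_2)$ at which the EMFCQ for $(\mathscr P_2)$ holds, there are multipliers $y_j$, nonnegative for $j\in\{0\}\cup\bar{\mathcal A}$, with*

$$\nabla_if_0(\bar x)+y_0\nabla_i\phi(\bar x)+\sum_{j\in\mathcal E\cup\bar{\mathcal A}}y_j\nabla_if_j(\bar x)=0,\qquad i\in\bar{\mathcal N}. \tag{2.8}$$

*(b) Let $\Gamma$ be closed and convex, with $N_\Theta(\bar x)\cap(-N_\Gamma(\bar x))=\{0\}$. Then*

$$N_{\Theta\cap\Gamma}(\bar x)=N_\Theta(\bar x)+N_\Gamma(\bar x). \tag{2.9}$$

*If $\bar x$ is also a local minimizer of $(\mathscr P_2)$, there are $y_0\ge0$ and $v\in N_\Gamma(\bar x)$ with*

$$\nabla_if_0(\bar x)+y_0\nabla_i\phi(\bar x)+v_i=0,\qquad i\in\bar{\mathcal N}. \tag{2.10}$$

*(c) If $\Gamma=\mathbb R^n$ and $\bar x$ is a local minimizer of $(\mathscr P_2)$, then (2.10) holds with $v=0$.*

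*Proof.* (a) Append the active inequality $\phi-\theta\le0$ to the constraints. The enlarged map $G$ is continuous, and its partial derivatives for $i\in\bar{\mathcal N}$ are continuous near $\bar x$. The proof of (2.6) now applies unchanged with $g=f_0$.

(b) Take $S=\bar{\mathcal N}$, $G(x)=(\phi(x),x)$ and the convex set $D=(-\infty,\theta]\times\Gamma$. Then $N_D(G(\bar x))=[0,\infty)\times N_\Gamma(\bar x)$. Suppose that $(y_0,v)$ lies in this cone and $y_0\nabla_i\phi(\bar x)+v_i=0$ for $i\in\bar{\mathcal N}$. Then $-v\in K\subset N_\Theta(\bar x)$, so $v=0$. Since $\bar x\ne0$, also $y_0=0$. Thus (Q) holds, and Theorem 2.2(a),(c) with $g=f_0$ gives (2.10). Moreover,

$$N_{\Theta\cap\Gamma}(\bar x)\ \subset\ K+N_\Gamma(\bar x)\ \subset\ \widehat N_{\Theta\cap\Gamma}(\bar x)\ \subset\ N_{\Theta\cap\Gamma}(\bar x).$$

The first inclusion is Theorem 2.2(b),(c). The second holds because $K\subset\widehat N_\Theta(\bar x)$ and $N_\Gamma(\bar x)=\widehat N_\Gamma(\bar x)$ both lie in the convex cone $\widehat N_{\Theta\cap\Gamma}(\bar x)$. So all these sets coincide. The choice $\Gamma=\mathbb R^n$ always satisfies the hypothesis and shows that $K=N_\Theta(\bar x)$. This proves (2.9).

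(c) This is (b) with $N_\Gamma(\bar x)=\{0\}$. ∎

In [1, Theorem 2.6(b),(c)], the objective gradient is printed with a minus sign. The problem of minimizing $-x$ subject to $|x|^p\le1$ shows that the sign in (2.10) is the correct one.

## 3 First-order sequential optimality condition

Put $g=F$ for $(\mathscr P_1)$ and $g=f_0$ for $(\mathscr P_2)$. Describe the feasible set by any of the pairs $(G,D)$ used above, and take $S=\bar{\mathcal N}$.

**Definition 3.1.** A feasible point $\bar x$ satisfies the *approximate KKT* (AKKT) condition if $-\nabla_{\bar{\mathcal N}}g(\bar x)$ is attainable.

For functional constraints this agrees with [1, Definition 3.1]. Indeed, (2.2) says that the KKT residuals at $x^\nu$ tend to zero on $\bar{\mathcal N}$. The inequality multipliers are nonnegative, and those of inactive constraints eventually vanish because $z^\nu\to G(\bar x)$. Conversely, such multipliers are normal to $D$ at $z^\nu=G(\bar x)$. For $G(x)=x$ and convex $D=\Gamma$, we obtain the version with normal vectors used in [1, Section 4].

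**Theorem 3.2.** *Every local minimizer satisfies the AKKT condition. In Theorems 2.4 and 2.5, local minimality may be replaced by the AKKT condition for the pair $(G,D)$ used in the corresponding proof.*

*Proof.* The first assertion is Theorem 2.2(a). That was the only use of minimality in the two proofs. ∎

**Remark 3.3.** In [1, Theorem 3.3(a)], AKKT is said to imply KKT whenever $x\mapsto\lambda\partial\phi(x)+\Lambda_\Gamma(x)$ is outer semicontinuous at $\bar x$. Here $\Lambda_\Gamma(x)$ is the cone of multiplier combinations of constraint gradients. With the definitions as printed, this fails.

Take $f_0=0$, $\lambda=1$, the single constraint $x_1x_2=0$, and $\bar x=(1,0)$. The sequences $x^\nu=(1,1/\nu)$ and $y^\nu=-p\nu$ verify AKKT, while (2.6) reads $p=0$. To check outer semicontinuity, let $x^\nu\to\bar x$ be arbitrary, and let $w^\nu=u^\nu+y^\nu(x_2^\nu,x_1^\nu)\to w$ with $u^\nu\in\partial\phi(x^\nu)$ and $y^\nu\in\mathbb R$. Then

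$$p|x_2^\nu|^p+y^\nu x_1^\nu x_2^\nu=x_2^\nu w_2^\nu\to0.$$

Hence $y^\nu x_2^\nu\to0$, so $w_1=p$ and $w\in K_1\subset\partial\phi(\bar x)$.

## 4 Convergence analysis using AKKT

Consider $(\mathscr P_1)$ with $\Gamma$ nonempty, closed and convex. The reweighted $\ell_1$ method of [1] starts from $x^0$, a positive vector $\epsilon^0$ and $\alpha\in(0,1)$. At step $k$ it sets

$$\omega_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1},\qquad g_k(x)=Q_k(x)+\lambda\sum_i\omega_i^k|x_i|,\qquad x^{k+1}=\operatorname*{arg\,min}_{x\in\Gamma}g_k(x),$$

and chooses $0<\epsilon^{k+1}\le\alpha\epsilon^k$.

**Assumption 4.1.** (i) The gradient $\nabla f_0$ is $L_f$-Lipschitz. Each $Q_k$ is differentiable and strongly convex with constant $M>L_f/2$, and $\nabla Q_k(x^k)=\nabla f_0(x^k)$.

(ii) The gradients $\nabla Q_k$ have a common Lipschitz constant $L_Q$.

**Theorem 4.2.** *Under Assumption 4.1, every cluster point $\bar x$ of $\{x^k\}$ satisfies the AKKT condition, for either description of $\Gamma$. If (2.5) holds at $\bar x$, then so does (2.7).*

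*Proof.* We begin with the descent estimate of [1, 12]. Put $F_k=f_0(x^k)+\lambda\sum_i(|x_i^k|+\epsilon_i^k)^p$ and $d^k=x^{k+1}-x^k$. For $k\ge1$,

$$\begin{aligned}
F_{k+1}-F_k&\le\langle\nabla f_0(x^k),d^k\rangle+\tfrac{L_f}2\|d^k\|^2+\lambda\sum_i\omega_i^k(|x_i^{k+1}|-|x_i^k|)\\
&\le g_k(x^{k+1})-g_k(x^k)+\tfrac{L_f-M}2\|d^k\|^2\\
&\le-\bigl(M-\tfrac{L_f}2\bigr)\|d^k\|^2.
\end{aligned}$$

The first line uses the Lipschitz gradient, $\epsilon^{k+1}\le\epsilon^k$ and the concavity of $t^p$. The second uses the strong convexity of $Q_k$. The third holds because $x^{k+1}$ minimizes the strongly convex $g_k$ on $\Gamma$ and $x^k\in\Gamma$. Since $F_k\ge f_0(x^k)$ and a cluster point exists, the nonincreasing sequence $F_k$ is bounded below. Thus $d^k\to0$.

Apply Lemma 2.1 to $g_k$ at $x^{k+1}$ with $\eta=1/k$, and call the resulting triple $(u^k,z^k,y^k)$. Along a subsequence with $x^k\to\bar x\in\Gamma$, we have $u^k\to\bar x$, and $z^k\to G(\bar x)$ as in (2.3). Also $\epsilon^k\to0$ and $\|\nabla Q_k(u^k)-\nabla f_0(x^k)\|\le L_Q\|u^k-x^k\|\to0$. Hence, for $i\in\bar{\mathcal N}$,

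$$\nabla_ig_k(u^k)=\nabla_iQ_k(u^k)+\lambda\omega_i^k\,\mathrm{sign}(u_i^k)\to\nabla_iF(\bar x).$$

By (2.1), $-\nabla_{\bar{\mathcal N}}F(\bar x)$ is attainable. The last assertion follows from Theorem 3.2. ∎

**Remark 4.3.** Assumption 4.1(ii) is not listed in [1]. The proof there takes $\nabla Q_k(x)=\nabla f_0(x^k)+M(x-x^k)$, which satisfies it, and some such bound is needed. Take $\Gamma=\mathbb R$, $f_0=0$, $\lambda=1$, $p=1/2$, $x^0=2$ and $Q_k(x)=2^k(x-x^k)^2$. By induction, $0<x^k-x^{k+1}\le2^{-k-2}$. The iterates therefore converge to a point $\bar x\ge3/2$, where $F'(\bar x)\neq0$.
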